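# The Price of Local Power Control in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Asynchronous federated learning (FL) keeps $M$ sub-channels busy with devices that work at their own pace. In the two-stage design of Chu *et al.*, each selected device chooses the transmit power that minimizes its own weighted latency and energy. However, that power also decides how long the device occupies its sub-channel. We determine the resulting loss in long-run cost per round. We assume that sub-channels never idle, that job states are i.i.d. and revealed after selection, and that devices share a memoryless power rule.

First, the two-stage rule can lose an unbounded factor under every scheduler. Second, without participation constraints, the best rule using only a device's own state has worst-case ratio exactly $\frac12\big(M+1+\sqrt{(M+1)^2-4}\big)$ when the energy weight is at most $M+1$ times the latency weight. We also find the exact ratio for all other positive weights. Third, if the server commands one of $K\ge2$ modes after seeing the channel gain, the best ratio is $(1+o(1))\chi$ as $\chi\to\infty$, where $\chi^{K-1}\ln\chi=\ln M$. This holds for fixed weights, worst-case peak-power limits, and required participation shares of at most $1/M$. One command bit thus lowers the optimal ratio from about $M$ to about $\ln M/\ln\ln M$.

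## I. Introduction

Industrial Internet of Things (IoT) networks increasingly train models on data that stay on the devices. Asynchronous FL suits these networks because the server need not wait for slow devices. Since energy and spectrum are limited, two decisions recur throughout training: which device works next, and at what power it uploads.

Chu *et al.* [1] studied these decisions for digital twin networks. They minimize the average weighted latency and energy per round, subject to a minimum participation rate for each device. Their solution has two stages. Each device computes its power from a Lambert-W formula, and the server selects devices with a bandit algorithm called CU-UCB. The attraction of this design is that power control needs no coordination.

However, the two stages interact. A device cannot be selected while it is working, and every sub-channel must be given to some device. If an energy-hungry device finishes quickly, its sub-channel soon hosts another expensive job. It may therefore be best for that device to upload very slowly. Conversely, an efficient device may need to upload much faster than its own cost suggests. Which case applies depends on the other devices.

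We ask how well *any* local power rule can do, and how much a few commands from the server help. Under the assumptions of Section III, our contributions are the following.

1. We construct instances in which the optimal cost tends to zero while the power rule of [1] spends nearly the maximum energy per round, whatever the scheduler (Theorem 1).
2. We find the exact worst-case ratio of the best rule without commands, for every $M$, when there is no participation constraint. With that constraint, no such rule has a finite ratio (Theorem 2).
3. For $K\ge2$ modes, we give an algorithm and a lower bound that match asymptotically, including the leading constant (Theorems 3 and 4). For a bounded ratio, $\Theta(\ln\ln M)$ modes are necessary and sufficient. If the server cannot see the channel gain, any fixed number of modes is only a constant factor better than two (Theorem 5).

Section II discusses earlier work and Section III gives the model. Section IV states the problem and the results. Section V gives a numerical example, and Section VI concludes.

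## II. Related Works

### A. Scheduling for Asynchronous Federated Learning

The analysis of CU-UCB follows Li *et al.* [2], where the available arms are drawn independently of past decisions. In that setting, minimizing over power within each round loses nothing. Queueing models of asynchronous FL [3], [4] do capture the effect of device speeds on the update stream, and use it to tune sampling probabilities and concurrency. Our question concerns the speeds themselves, which devices set through their transmit powers.

### B. Energy-efficient Power Control with Limited Information

Without participation constraints, our objective reduces to a ratio of total power to total rate. Centralized optimization of such ratios is well understood [5], [6], including the single-link Lambert-W solution. Distributed versions have been studied as games [7], and finite sets of power decisions through goal-oriented quantization [8]. That slow transmission saves energy is the basis of lazy scheduling [9].

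We borrow two general ideas. Judging local rules by their worst-case ratio to a centralized optimum follows [10], and covering a trade-off curve by a geometric grid follows [11]. To our knowledge, neither lower bounds nor approximation guarantees were known for local power rules in the problem of [1] when working devices are unavailable.

## III. System Model

### A. Computation and Communication Models

There are $N$ devices and $M$ sub-channels, with $N\ge M\ge2$. A *job* is one local training run followed by its upload. We use the physical model of [1]. Device $n$ has $D_n$ samples, needs $c_n$ cycles per sample, and uploads $z_n$ bits over bandwidth $W$ with noise power $\delta_0^2$. A job has CPU frequency $f$, channel gain $h$ and transmit power $p\le p_n^{\max}$. The capacitance coefficient is $\zeta$.

Let $\lambda_t,\lambda_e>0$ with $\lambda_t+\lambda_e=1$ be the latency and energy weights. Put $\theta_t=\lambda_t/T_{\max}$ and $\theta_e=\lambda_e/E_{\max}$, where $T_{\max}$ and $E_{\max}$ are the per-job limits. The *state* of a job consists of

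$$
d=\frac{\theta_tD_nc_n}{f},\quad g=\theta_e\zeta D_nc_nf^2,\quad a=\frac{\theta_e\delta_0^2}{\theta_th},\quad b=\frac{\theta_tz_n\ln2}{W},\quad q=\frac{\theta_ep_n^{\max}}{\theta_t}.
$$

Choosing $p$ is equivalent to choosing the spectral efficiency $s=\ln(1+ph/\delta_0^2)$. The job costs $\Omega=\ell+w$, where its weighted latency and energy are

$$
\ell=d+\frac bs,\qquad w=g+ab\,\psi(s),\qquad \psi(s)=\frac{e^s-1}{s}. \tag{1}
$$

The function $\psi$ is increasing, and $\psi(s)\ge e^{s/2}\ge1$. The limits on power, latency and energy become

$$
a(e^s-1)\le q,\qquad \ell\le\lambda_t,\qquad w\le\lambda_e. \tag{2}
$$

They define an interval $[s^-,s^+]$, and $\operatorname{clip}(\cdot)$ denotes projection onto it. A job is *parked* if it uses $s^-$. It then has latency exactly $\lambda_t$ and the least feasible energy.

### B. Asynchronous Operation

In [1], the server starts $M$ jobs and then selects one available device per round. We make the availability dynamics explicit.

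**Assumption 1.** Whenever a job ends, a new round begins and the server immediately starts a job on an idle device, possibly the one that just finished. Jobs are not interrupted. Simultaneous completions are handled one at a time.

**Assumption 2.** Job states are independent. Those of each device are identically distributed on a finite set, and (2) is feasible in every state. The server knows these distributions. As in CU-UCB, it selects a device without seeing the state of the new job.

### C. Power Rules

Under *joint control*, $s$ is chosen with knowledge of the instance, the history and the job's state.

A *$K$-mode rule* maps a state and one of $K$ modes to a feasible $s$, possibly at random. It is common to all devices, has no memory, and may depend on $M$, $N$ and the weights. After selecting a device, the server observes its channel gain, but not its CPU frequency, and commands a mode. The power control of [1] is a one-mode rule.

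## IV. Problem Formulation

Let $\Omega(t)$ be the cost of the job started in round $t$. Let $\Gamma_n(T)$ count the selections of device $n$ in $T$ rounds. With *quotas* $r_n=D_{\min}/D_n$, the long-run problem of [1] is

$$
(\mathcal P0)\quad \min\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\Omega(t)
\qquad\text{s.t.}\quad \text{C1: }\liminf_{T\to\infty}\frac{\mathbb E\,\Gamma_n(T)}T\ge r_n\quad\forall n.
$$

Let $J^*$ be its value under joint control. Let $J$ be its value when devices follow a given rule and the server acts optimally, with $J=\infty$ if C1 cannot be met. The *ratio* of a rule on a class of instances is $\sup J/J^*$.

For fixed $N$, $M$ and weights, we take the infimum of this ratio over $K$-mode rules on two classes:

- $R_K^0$ refers to all instances without quotas.
- $R_K$ refers to all instances with $r_n\le1/M$ and $\sum_nr_n\le1$.

The second class contains the first, and it contains every feasible instance with equal quotas. Neither class bounds the heterogeneity of the devices.

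### A. Static Optimization Problem

Let $\mathcal C_n$ be the set of pairs $(\ell_n,w_n)$ of mean latency and mean energy attainable for one job of device $n$, under joint control or under a given rule. It is compact, and it is convex because randomization is allowed.

**Lemma 1.** *The value of $(\mathcal P0)$ equals that of*

$$
(\mathcal P1)\quad\min\ \sum_nx_n(\ell_n+w_n)\quad\text{s.t.}\quad \sum_nx_n=1,\ \ x_n\ge r_n,\ \ (\ell_n,w_n)\in\mathcal C_n,\ \ Mx_n\ell_n\le\sum_mx_m\ell_m .
$$

*Without quotas, this value is*

$$
\min_{|S|=M}\ \min_{(\ell_n,w_n)\in\mathcal C_n}\ \frac{M+\sum_{n\in S}w_n/\ell_n}{\sum_{n\in S}1/\ell_n}. \tag{3}
$$

Proof: See Appendix A. ∎

Here $x_n$ is device $n$'s share of the rounds. The last constraint of $(\mathcal P1)$ says that a device occupies at most one sub-channel, and it couples the power decisions. Every instance in the class defining $R_K$ is feasible under joint control: park all jobs and choose $r_n\le x_n\le1/M$.

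### B. Loss of the Two-stage Solution

For real $\nu$, the derivative of $\nu\ell+w$ in $s$ has the sign of $a((s-1)e^s+1)-\nu$, which increases with $s$. The unique feasible minimizer is therefore $\operatorname{clip}(\sigma(\nu/a))$, where

$$
\sigma(v)=1+\operatorname{LambertW}\Big(\frac{v-1}{e}\Big)\ \text{ for }v>0,\qquad \sigma(v)=0\ \text{ for }v\le0. \tag{4}
$$

The rule of [1] is the case $\nu=1$.

**Theorem 1.** *For every $\nu>0$ and $\epsilon>0$, there is an instance with constant states and $D_{\min}>0$ such that $J^*\le\epsilon$, while every scheduler using the rule $\operatorname{clip}(\sigma(\nu/a))$ has cost at least $\lambda_e-\epsilon$, even if it ignores C1.*

Proof: See Appendix C. ∎

**Remark 1.** The regret bound in [1, Theorem 4] tends to $ND_{\min}^2/(2\tilde V)$, where $\tilde V$ is a free parameter. Under Assumption 1, that bound therefore cannot hold against the optimum of $(\mathcal P0)$. Its proof compares two policies on a common set of available devices, whereas different powers produce different sets.

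### C. Optimal Rule without Commands

Let $\varphi_M=\frac12\big(M+1+\sqrt{(M+1)^2-4}\big)$, the larger root of $(\varphi-1)(\varphi-M)=M-1$. Define

$$
\bar R=\max\Big\{\varphi_M,\ 1+\frac{(M-1)\lambda_e}{M\lambda_t}\Big\},\qquad \beta=\frac{M(\bar R-1)}{M-1}.
$$

The first term is the larger one whenever $\lambda_e\le(M+1)\lambda_t$. Consider the rule

$$
\text{minimize } M\bar R\,\ell+w\quad\text{subject to (2) and } w\le\beta\ell. \tag{5}
$$

It uses the formula (4) with a larger latency weight, and it caps the job's average power.

**Theorem 2.** *We have $R_1^0=\bar R$, and rule (5) attains this ratio. With quotas, $R_1=\infty$.*

Proof: See Appendix D. ∎

### D. Decisions with $K$ Modes

Let $K\ge2$, and choose $\rho\ge1$ and $\gamma\ge2$ such that

$$
\rho^{K-1}\ln\gamma\ge\ln(M\rho). \tag{6}
$$

Mode $0$ parks the job. Mode $k\in\{1,\dots,K-1\}$ uses $\operatorname{clip}(s_k)$, where

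$$
s_k=\rho^{k-1}\ln\big(1+\gamma\max\{1,1/a\}\big). \tag{7}
$$

**Algorithm 1: Scheduling with $K$ modes**

1. Solve $(\mathcal P1)$ under joint control. Take a solution in which device $n$ uses $\operatorname{clip}(\sigma_n(h))$ for some function $\sigma_n$ (Appendix E, Step 1).
2. Define the *working mode* of device $n$ at gain $h$ as the largest $k$ with $s_k\le\sigma_n(h)$, or $k=1$ if there is none.
3. Compute the shares and parking probabilities as in Appendix E, Step 3.
4. Realize these shares by the schedule of Appendix A. Park each job with its device's parking probability, and otherwise command the working mode.

### E. Algorithm Analysis

**Theorem 3.** *If $r_n\le1/M$ and $\sum_nr_n\le1$, Algorithm 1 satisfies C1 and has cost at most $(\rho+\gamma+1+1/\lambda_t)J^*$.*

Proof: See Appendix E. ∎

No other choice of modes does asymptotically better.

**Theorem 4.** *For $K\ge2$, let $\chi>1$ solve $\chi^{K-1}\ln\chi=\ln M$. There is an absolute constant $c>0$ such that*

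$$
c\chi\le R_K^0\le R_K\le6\chi+1+1/\lambda_t .
$$

*For fixed weights, both $R_K^0$ and $R_K$ equal $(1+o(1))\chi$ as $\chi\to\infty$, uniformly in $N$, $M$ and $K$.*

Proof: See Appendix F. ∎

In particular, for fixed weights and fixed $K\ge2$,

$$
R_K=(1+o(1))\left(\frac{(K-1)\ln M}{\ln\ln M}\right)^{1/(K-1)}\qquad(M\to\infty).
$$

If $K$ grows with $M$, the ratio stays bounded exactly when $K=\Omega(\ln\ln M)$. The lower bound uses only constant states, so it also applies to a server that knows all states in advance.

The improvement beyond two modes depends on channel knowledge.

**Theorem 5.** *Suppose the server must choose the mode without seeing the channel gain. If a $K$-mode rule has ratio $R$ without quotas, then*

$$
\ln M\le8K^2R\ln(8KR).
$$

*For fixed weights and fixed $K\ge2$, the best ratio is then $\Theta(\ln M/\ln\ln M)$.*

Proof: See Appendix G. ∎

**Remark 2.** The lower bounds in Theorems 1 and 2 hold for any fixed $b$ and $q$. Those in Theorems 4 and 5 use a large peak power $q$, and this is necessary. Take the two modes $s^-$ and $s^+$. Since $ab\psi(s^+)\le qb/s^+$, the mode $s^+$ satisfies (11) below with $\rho=1$ and $\gamma=\max\{1,q\}$. Step 3 of Appendix E then gives a ratio of at most $2+\max\{1,q\}+1/\lambda_t$.

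## V. Numerical Example

We evaluate the formulas with the limits used in [1]: $N=30$, $M=15$, $T_{\max}=1$ s, $E_{\max}=1.2$ J and $p^{\max}=1$ W. We take $\lambda_t=\lambda_e=1/2$.

Suppose one device trains in 1 ms using 1.2 mJ, and each other device trains in 50 ms using 0.6 J. Let the model size tend to zero and impose no quotas. By (3), the best cost under the rule of [1] tends to $156/2560\approx0.0609$. Parking the expensive devices gives $23/2028\approx0.0113$, which is smaller by a factor of about $5.4$.

With these limits $q=5/6$, and the worst-case ratios are as follows.

| Power rule | No quotas | Quotas at most $1/M$ |
|---|---|---|
| Rule of [1] | $\infty$ | $\infty$ |
| Best one-mode rule | $8+\sqrt{63}\approx15.94$ | $\infty$ |
| Two modes (Remark 2) | at most $5$ | at most $5$ |

## VI. Conclusion

We determined how far power control can be separated from device scheduling in the problem of [1], for memoryless rules and sub-channels that never idle. Without commands or quotas, the best ratio has a closed form and exceeds $M$. With $K\ge2$ modes and quotas of at most $1/M$, it is governed by the equation $\chi^{K-1}\ln\chi=\ln M$. These results concern the long-run latency and energy objective. They do not address model accuracy or the finite-time cost of learning the state distributions.

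## Appendix

### A. Proof of Lemma 1

Measure time in the units of $\ell$, and let $H$ be the start time of round $T$. Let $L_n$ be the total latency of the jobs given to device $n$ in rounds $1,\dots,T$. These jobs do not overlap, so $L_n\le H+\lambda_t$. All sub-channels are busy until time $H$, so $\sum_mL_m\ge M(H-\lambda_t)$. Hence

$$
ML_n\le\sum_mL_m+2M\lambda_t .
$$

Given the past and the selection of $n$, a job's mean latency and energy lie in $\mathcal C_n$. By convexity, the expected totals of device $n$ equal $\mathbb E\,\Gamma_n(T)$ times a point of $\mathcal C_n$. Take expectations, divide by $T$ and pass to a convergent subsequence. This gives a feasible point of $(\mathcal P1)$ that costs no more than the policy.

For the converse we use standard time sharing. Given a feasible point, put $u_n=Mx_n\ell_n/\sum_mx_m\ell_m$. Then $u\in[0,1]^N$ and $\sum_nu_n=M$, so $u=\sum_S\alpha_S\mathbf 1_S$ is a convex combination of indicators of $M$-sets.

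In cycle $i=1,2,\dots$, give each $S$ an interval of length $i\alpha_S$. During that interval, always select an idle member of $S$. Within time $\lambda_t$, the busy set equals $S$. Device $n$ is therefore busy for a limiting fraction $u_n$ of the time.

Run its jobs i.i.d. with mean $(\ell_n,w_n)$. By the strong law, it completes $u_n/\ell_n$ jobs per unit time, which is proportional to $x_n$. Bounded convergence gives the required expected shares and cost.

In terms of $u$, the cost is

$$
\frac{\sum_nu_n(1+w_n/\ell_n)}{\sum_nu_n/\ell_n}. \tag{8}
$$

Without quotas, every such $u$ is allowed. A ratio of positive linear functions is minimized at a vertex, which gives (3). ∎

### B. Test Instances

Any $d,g>0$ can be realized by choosing $c_n$ and $f$. Varying $f$ for one device preserves $d^2g$. All devices in each instance below share $b$ and $q$.

Call a state *$\eta$-light* if $s=b/\eta$ respects the peak power and $ab\psi(s)\le\eta$. The upload can then be done with latency $\eta$ and energy at most $\eta$. This holds whenever $a$ is small enough. For small $\epsilon$, fix two $\epsilon^2$-light states:

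$$
F_\epsilon:\ (d,g)=(\epsilon,\epsilon^2),\qquad G_\epsilon:\ (d,g)=(\epsilon^2,\epsilon).
$$

In the next two lemmas, the rule has ratio at most $R$ without quotas.

**Lemma 2.** *For any device, let $P$ be the least value of $w/\ell$ among its mean pairs attainable under the rule. Let $P^0$ be the value of $w/\ell$ when it always parks. Then*

$$
M+(M-1)P\le R\big(M+(M-1)P^0\big).
$$

*Proof.* Take $N-1$ copies of the device and one device with state $F_\eta$. Parking the copies gives, by (3),

$$
J^*\le(\eta+\eta^2)\big(M+2\eta+(M-1)P^0\big).
$$

Let $d_0>0$ be the least $d$ among the states of the copies. Under the rule, a set $S$ without the $F_\eta$ device costs at least $d_0$. A set containing it costs at least $(M+(M-1)P)/(1/\eta+M/d_0)$. Divide $J\le RJ^*$ by $\eta$ and let $\eta\to0$. ∎

Let $X_a$ be the state with channel parameter $a$, $d=g=b^2$ and $q=1/b$. Put

$$
\Phi(\nu,a)=\min_{s>0}\{\nu/s+a\psi(s)\}.
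$$

**Lemma 3.** *Fix $\delta>1$ and a finite set $\mathcal A\subset(0,\infty)$. For all sufficiently small $b$, the following holds for every $\nu=M/j$ with $j\in\{1,\dots,M\}$ and every distribution $\mu$ on $\mathcal A$. A device with state $X_a$, $a\sim\mu$, can attain under the rule a mean pair with*

$$
\nu\ell+w\le\delta Rb\,\mathbb E_\mu\Phi(\nu,a).
$$

*Proof.* Take $j$ such test devices and $N-j$ slow devices with $d=\lambda_t/2$, $g=b^2$ and $a=1$. For small $b$, the finitely many minimizers defining $\Phi$ are feasible, and a parked slow device has $w/\ell=O(b)$. Thus (3) gives $J^*\le b\,\mathbb E_\mu\Phi+O(b^2)$, uniformly in $\mu$.

Let $m$ be the least value of $\nu\ell+w$ that a test device attains under the rule. Let $Z$ be the numerator of (3) for any $S$ and any pairs attainable under the rule. Since $S$ contains at most $j$ test devices,

$$
Z\ge\sum_{\text{test }n\in S}\Big(\nu+\frac{w_n}{\ell_n}\Big)\ge m\sum_{\text{test }n\in S}\frac1{\ell_n},
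\qquad Z\ge M\ge\frac{\lambda_t}2\sum_{\text{slow }n\in S}\frac1{\ell_n}.
$$

Hence $1/J\le1/m+2/\lambda_t$. As $J\le RJ^*=O(b)$, we get $m\le(1+O(b))RJ^*$. ∎

We record three facts for use with Lemma 3. First, for each $v\in[1,M]$, the allowed value $\nu=M/\lfloor M/v\rfloor$ lies in $[v,2v]$.

Second, evaluating at $s=1$ and at $s=y-\ln y$ gives

$$
\begin{aligned}
\Phi(\nu,a)&\le\min\{3\nu,4a\} &&\text{if } a\le\nu\le2a,\\
\Phi(\nu,a)&\le\nu\,\frac{1+1/y}{y-\ln y} &&\text{if } \nu\ge ae^y,\ y\ge1.
\end{aligned} \tag{9}
$$

The second bound is at most $\delta\nu/y$ for large $y$, and at most $2\nu/y$ for $y\ge4$.

Third, suppose a mode has mean pair $(\ell,w)$ in state $X_a$, and put $\bar s=b/\ell$. The function $t\mapsto\psi(1/t)=\sum_{i\ge0}t^{-i}/(i+1)!$ is convex and decreasing. Jensen's inequality therefore gives

$$
\ell=b/\bar s,\qquad w\ge ab\,\psi(\bar s). \tag{10}
$$

### C. Proof of Theorem 1

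Give device 1 the state $F_\eta$. Give the others an $\eta^2$-light state with $d=\eta^2$ and $g=\lambda_e-\eta^2$. Comparison with $s=b/\eta^2$ shows that their minimizer of $\nu\ell+w$ has $\ell\le(2+1/\nu)\eta^2$.

Every $M$-set contains one of these devices, while $\ell_1\ge\eta$. Device 1 thus receives a share of at most $(2+1/\nu)\eta$ in (3). Every scheduler has cost at least

$$
(\lambda_e-\eta^2)\big(1-(2+1/\nu)\eta\big).
$$

Under joint control, let device 1 use $s=b/\eta^2$ and park the others. Take $u_1=1$ and $u_n=(M-1)/(N-1)$ for $n>1$. By (8), the cost is at most

$$
(\eta+\eta^2)\big(M+2\eta+(M-1)\lambda_e/\lambda_t\big).
$$

Choose $\eta$ small. All shares are positive, so C1 holds for some $D_{\min}>0$. ∎

### D. Proof of Theorem 2

*Upper bound.* Put $C=M\bar R=M+(M-1)\beta$. The definition of $\bar R$ gives $\beta\lambda_t\ge\lambda_e$, so parking is feasible in (5). It also gives

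$$
1+C/\beta=M+\frac{M-1}{\bar R-1}\le\bar R .
$$

Fix a state. We claim that the choice $(\ell,w)$ of rule (5) satisfies

$$
C\ell+w\le\bar R(M\ell^*+w^*)
$$

for every feasible $(\ell^*,w^*)$. If $w^*\le\beta\ell^*$, that pair is a candidate in (5), and the claim follows. Otherwise, slow it down to latency $w^*/\beta\in(\ell^*,\lambda_t]$. Its energy does not increase, so it becomes a candidate with objective at most $(1+C/\beta)w^*\le\bar Rw^*$.

Both the claim and the inequality $w\le\beta\ell$ are linear, so they also hold for means. Let $S$ and $(\ell_m^*,w_m^*)$ be jointly optimal in (3), and let $n\in S$ maximize $\ell_n/\ell_n^*$. Using the same set under the rule gives

$$
\frac J{J^*}\le\frac{\ell_n}{\ell_n^*}\cdot\frac{M+(M-1)\beta+w_n/\ell_n}{M+w_n^*/\ell_n^*}=\frac{C\ell_n+w_n}{M\ell_n^*+w_n^*}\le\bar R .
$$

*First lower bound.* Let a one-mode rule have finite ratio $R$. Let $P_\epsilon$ be its mean energy divided by its mean latency in state $G_\epsilon$. In this state $P^0\le2\epsilon/\lambda_t$. By Lemma 2, $P_\epsilon$ converges along some sequence $\epsilon\to0$ to a limit $P$ with

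$$
(M-1)P\le M(R-1).
$$

Take $\eta<\epsilon$ from this sequence. Consider one device with state $G_\eta$ and $N-1$ devices with state $G_\epsilon$. Running the first at latency $2\eta^2$ and parking the others gives $J^*\le\eta+O(\eta^2)$.

Under the rule, the first device has $w\ge\eta$, so $1/\ell\le P_\eta/\eta$. Consequently,

$$
J\ge\min\Big\{\epsilon,\ \frac{M+P_\eta+(M-1)P_\epsilon}{P_\eta/\eta+M/\epsilon^2}\Big\}.
$$

Let $\eta\to0$ and then $\epsilon\to0$ in $J\le RJ^*$. We obtain $M(1+P)\le RP$, so $R>M$ and $P\ge M/(R-M)$. The two bounds on $P$ give $(R-1)(R-M)\ge M-1$, and hence $R\ge\varphi_M$.

*Second lower bound.* With $N$ devices in state $F_{\epsilon^2}$, we have $J^*\le2\epsilon^2$. The rule's mean latency in that state is therefore at most $2R\epsilon^2$.

Now let a device have state $F_{\epsilon^2}$ with probability $1-\epsilon$. Otherwise, let it have an $\epsilon$-light state with $g=\lambda_e-\epsilon$ and $d=\epsilon^4/\sqrt g$. Both states have $d^2g=\epsilon^8$, so they can belong to one device. For this device,

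$$
P\ge\frac{\lambda_e-\epsilon}{\lambda_t+2R\epsilon},\qquad P^0\le\frac{\epsilon\lambda_e+2\epsilon^4}{\lambda_t}.
$$

Letting $\epsilon\to0$ in Lemma 2 gives $R\ge1+(M-1)\lambda_e/(M\lambda_t)$.

*Quotas.* Fix a common quota $r\in(0,1/N]$, and suppose a one-mode rule has finite ratio $R$. The instance with $N$ devices in state $F_\epsilon$ forces mean latency at most $2R\epsilon$ in that state.

Replace device 1 by one with $d=\lambda_t/2$. The last constraint of $(\mathcal P1)$ gives $(M-1)x_1\lambda_t/2\le2R\epsilon$, so $x_1<r$ for small $\epsilon$. The rule cannot satisfy C1, although joint control can. ∎

### E. Proof of Theorem 3

*Step 1: form of the optimum.* Let $(x_n,\ell_n^*,w_n^*)$ solve $(\mathcal P1)$ under joint control. We may take $w_n^*$ to be the least energy attainable at mean latency $\ell_n^*$.

If $\ell_n^*$ is an endpoint of its range, the device always uses $s^-$ or always uses $s^+$. Put $\sigma_n=0$ or $\sigma_n=\infty$, respectively. Otherwise, by convexity, the pair minimizes $\nu_n\ell+w$ over $\mathcal C_n$ for some real $\nu_n$. It then does so in every state, and (4) applies. In all cases the device uses $s^*=\operatorname{clip}(\sigma_n(h))$, where $\sigma_n$ does not depend on $f$.

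*Step 2: one job.* Let $s=\operatorname{clip}(s_k)$ be the choice of the working mode. We show that in every state

$$
\ell\le\rho\ell^*+w^*/M,\qquad w\le\gamma(\ell^*+w^*). \tag{11}
$$

This is clear if $s=s^*$.

Suppose $s>s^*$. The latency bound is immediate. Since clipping is monotone, $s_k>\sigma_n(h)$, so $k=1$ and $s^*<s\le s_1$. Using $s_1\ge1$,

$$
ab\psi(s)\le ab\psi(s_1)=\frac{\gamma b\max\{a,1\}}{s_1}\le\gamma\max\{ab,\ b/s^*\}.
$$

As $\psi(s^*)\ge1$, the energy bound follows.

Suppose $s<s^*$. The energy bound is immediate, and $s_k\le s<s^*\le\sigma_n(h)$. If $s^*\le\rho s$, then $\ell\le\rho\ell^*$. Otherwise $\sigma_n(h)>\rho s_k$, which forces $k=K-1$. Put $m=\rho^{K-1}\ge1$, so that $\rho s\ge ms_1$. By (6), (7) and $(1+v)^m-1\ge v^m$,

$$
a(e^{\rho s}-1)\ge a\big(\gamma\max\{1,1/a\}\big)^m\ge\gamma^m\ge M\rho .
$$

Thus $w^*\ge ab\psi(\rho s)\ge Mb/s$, and $\ell\le d+w^*/M$. This proves (11).

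*Step 3: shares and parking.* Let $(\hat\ell_n,\hat w_n)$ be the mean pair of the working mode. It satisfies (11) by linearity. The mean parked energy $w_n^0$ is at most $\min\{\hat w_n,w_n^*,\lambda_e\}$. Define

$$
\Lambda^*=\sum_nx_n\ell_n^*,\quad E^*=\sum_nx_nw_n^*,\quad u_n=\frac{Mx_n\ell_n^*}{\Lambda^*},\quad \Lambda=\rho\Lambda^*+E^*,\quad \alpha=\min\Big\{1,\frac\Lambda{\lambda_t}\Big\}.
$$

Then $J^*=\Lambda^*+E^*$, $u_n\le1$, $\sum_nu_n=M$, and

$$
x_n\hat\ell_n\le\frac{\rho u_n\Lambda^*+x_nw_n^*}M\le\frac\Lambda M. \tag{12}
$$

Transfer share from devices above $1/M$ to devices below $\alpha u_n/M$, without crossing either threshold, until one group is exhausted. The new shares $x'$ meet the quotas because $r_n\le1/M$. At least one of the following holds:

- (A) $x_n'\le1/M$ for all $n$.
- (B) $x_n'\ge\alpha u_n/M$ for all $n$.

Call $y_n=x_n'\ell_n$ the *load* of device $n$. Feasibility in $(\mathcal P1)$ requires each load to be at most $1/M$ of the total.

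If $\alpha=1$, then (B) forces $x'=u/M$, so (A) holds in either case. Park all jobs. This is feasible, with total load $\lambda_t\le\Lambda$.

If $\alpha<1$, always park the transferred share. By parking more jobs, device $n$ can realize any load between

$$
y_n^-=\min\{x_n,x_n'\}\hat\ell_n+(x_n'-x_n)^+\lambda_t\qquad\text{and}\qquad x_n'\lambda_t .
$$

A device that received share has $y_n^-\le x_n'\lambda_t\le u_n\Lambda/M$. For the other devices, (12) applies. Hence $y_n^-\le\Lambda/M$ for all $n$, and $\sum_ny_n^-\le\Lambda+E^*/M$.

If $\sum_ny_n^-\ge\Lambda$, the loads $y^-$ are already feasible. Otherwise, raise them to total $\Lambda$ while keeping each at most $\Lambda/M$. This is possible because $\min\{\Lambda/M,x_n'\lambda_t\}$ is at least $x_n'\Lambda$ in case (A) and at least $u_n\Lambda/M$ in case (B). Both lower bounds sum to $\Lambda$.

In all cases the mean latency per round is at most $\rho\Lambda^*+2E^*$. The mean energy is at most

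$$
\sum_nx_n\hat w_n+\sum_n\frac{\alpha u_n}Mw_n^0\le\gamma J^*+\Lambda\kappa,\qquad \kappa=\sum_n\frac{u_nw_n^0}{M\lambda_t}.
$$

We have $\kappa\le\lambda_e/\lambda_t$. Since $w_n^0/\lambda_t\le w_n^*/\ell_n^*$, we also have $\kappa\le E^*/\Lambda^*$. Thus $\Lambda\kappa\le\rho E^*+E^*\lambda_e/\lambda_t$. Adding latency and energy, and using $1+\lambda_e/\lambda_t=1/\lambda_t$, proves the bound. ∎

### F. Proof of Theorem 4

*Upper bounds.* The choice $\rho=\gamma=3\chi$ satisfies (6), and Theorem 3 gives $R_K\le6\chi+1+1/\lambda_t$.

For fixed $\epsilon\in(0,1]$, take instead $\rho=(1+\epsilon)\chi$ and $\gamma=\epsilon\chi$. For large $\chi$,

$$
\rho^{K-1}\ln\gamma\ge(1+\epsilon)\Big(1-\frac{\ln(1/\epsilon)}{\ln\chi}\Big)\ln M,\qquad \frac{\ln\rho}{\ln M}\le\frac{\ln(2\chi)}{\chi\ln\chi}.
$$

So (6) holds once $\chi$ exceeds a threshold depending only on $\epsilon$. Then $R_K\le(1+2\epsilon)\chi+1+1/\lambda_t$.

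*Lower bound.* Fix $\delta\in(1,2]$. Let a $K$-mode rule have ratio at most $R$ without quotas, where $R\ge R_0(\delta)$ and $R_0(\delta)$ is sufficiently large. Put

$$
a=R^3,\qquad y_i=(\delta^4R)^i\ln R\quad(i\ge0),
$$

and suppose that $y_{K-1}\le\ln(M/a)$. Take $b$ small, and let $\bar s_1,\dots,\bar s_K$ be the values in (10) of the $K$ modes in state $X_a$. We exhibit $K+1$ disjoint intervals that must each contain one of them.

1. For small $b$, the state $X_a$ has $P^0\le1$, so Lemma 2 gives $P\le3R$. The minimum $P$ is attained by a single mode. By (10), each mode has $w/\ell\ge a(e^{\bar s}-1)\ge a\bar s$. Hence some $\bar s_k\in(0,\,3/R^2]$.

2. Apply Lemma 3 with $\nu\in[a,2a]$. By (9) and (10), some mode has $\nu/\bar s+a\psi(\bar s)\le\min\{6R\nu,8Ra\}$. For large $R$ we have $\psi(\delta\ln R)>8R$. Hence some $\bar s_k\in[1/(6R),\,\delta y_0]$.

3. For each $1\le i\le K-1$, apply Lemma 3 with $\nu\in[ae^{y_i},2ae^{y_i}]$. Since $y_i\ge R$ is large, some mode has $\nu/\bar s+a\psi(\bar s)\le\delta^2R\nu/y_i$. This gives $\bar s\ge y_i/(\delta^2R)=\delta^2y_{i-1}$ and $\psi(\bar s)\le8e^{y_i}<\psi(\delta y_i)$. Hence some $\bar s_k\in[\delta^2y_{i-1},\,\delta y_i]$.

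These intervals are disjoint for $R>18$, which is a contradiction. Therefore

$$
\ln M<y_{K-1}+3\ln R\le\delta y_{K-1}\le(\delta^5R)^{K-1}\ln(\delta^5R),
$$

so $\chi<\delta^5R$. Every largeness condition on $R$ depended only on $\delta$. We conclude that

$$
\chi\le\delta^5\max\{R_K^0,\ R_0(\delta)\}.
$$

Taking $\delta=2$ and using $R_K^0\ge1$ gives $R_K^0\ge c\chi$. Letting $\chi\to\infty$ and then $\delta\to1$ gives the sharp constant. ∎

### G. Proof of Theorem 5

Put $y=(\ln M)/K$. The inequality is trivial if $y<4$, so assume $y\ge4$. Let $a_i=e^{iy}$ for $0\le i\le K$, and choose allowed values $\nu_i\in[a_i,2a_i]$. Apply Lemma 3 with $\delta=2$ and $\mathcal A=\{a_0,\dots,a_K\}$. Write $(\ell_k(a),w_k(a))$ for the mean pair of mode $k$ in state $X_a$.

We claim that for each $i$ a single mode $k$ satisfies

$$
\nu_i\ell_k(a)+w_k(a)\le2KRb\,\Phi(\nu_i,a)\qquad\text{for all }a\in\mathcal A. \tag{13}
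$$

Otherwise each mode $k$ violates (13) at some $a^{(k)}$. For each $k$, let $\mu$ put mass $t/\Phi(\nu_i,a^{(k)})$ on $a^{(k)}$, where $t$ normalizes the total. Then $\mathbb E_\mu\Phi=Kt$, while every mode has mean $\nu_i\ell+w>2KRbt$. A server that does not see $a$ can only mix these modes, which contradicts Lemma 3.

There are $K+1$ indices and $K$ modes, so some $i<i'$ share a mode $k$. Let $\bar s=b/\ell_k(a_i)$, and use (13) in state $X_{a_i}$ together with (9) and (10).

- For $\nu_i$, we get $\psi(\bar s)\le8KR$, so $\bar s\le2\ln(8KR)$.
- For $\nu_{i'}\ge a_ie^y$, we get $\bar s\ge y/(4KR)$.

Thus $\ln M=Ky\le8K^2R\ln(8KR)$.

For the matching upper bound, Algorithm 1 with $K=2$ has only one working mode, so its commands do not use the channel gain. ∎
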